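\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\T}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The subspace lock mechanism for secure and private federated selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
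We determine, up to logarithmic factors, how many clients are needed to privately select the best of $d$ candidates with one round of secure aggregation (SecAgg) and public randomness. Suppose a fraction $\gamma$ of the clients may collude with the server, and the average score of the selected candidate must be within $\alpha$ of the best. For fixed $\alpha$ and $\gamma$ with $\alpha/\gamma$ not an integer, the answer under $(\eps,\delta)$-differential privacy is
\[
n=\tilde\Theta\left(d^{1/(2k)}/\eps\right),\qquad k=\lceil \alpha/\gamma\rceil .
\]
The $\sqrt d$ bound of Cheu and Ullman is the case $k=1$. The exponent drops to $1/4, 1/6,\dots$ as the tolerated error passes successive multiples of $\gamma$. For a smaller number $t$ of colluders, we identify a regime in which the optimal error in total score is $(1+o(1))\,t\log d/(2\log(\eps t))$.

The scheme is explicit, makes no computational assumptions beyond access to SecAgg, and has polynomial communication for every fixed $k$. Clients encode their bits in the choice of the subspace from which they draw noise. The sum then discloses a key when a count is below a threshold, and hides the count when it is well below. Data-dependent noise is necessary: additive schemes need $\Omega(\sqrt d/\eps)$ clients even without collusion.
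\end{abstract}

\section{Introduction}
Federated systems often obtain differential privacy (DP) \cite{dmns} without a trusted curator by combining local randomization with secure aggregation (SecAgg) \cite{secagg}, which shows the server only a modular sum of the clients' messages. For mean estimation this is as accurate as central DP, up to constants. Clients may add discrete noise \cite{ddg,skellam}, or they may encode their data in the parameter of a distribution, as in the Poisson binomial mechanism (PBM) of Chen, \"Ozg\"ur and Kairouz \cite{pbm}. By giving up additive noise, the PBM removes bias and saves communication, while its order of accuracy stays the same. This raises the question of whether a non-additive encoding can also improve accuracy on tasks where noisy sums fall far short of central DP.

The basic such task is \emph{selection}: each client scores $d$ candidates (models, features or hypotheses), and the server wants one whose total score is nearly maximal. A trusted curator needs $O(\log d/\eps)$ clients for constant average error \cite{mt}. Releasing all $d$ noisy totals takes $\tilde O(\sqrt d/\eps)$ clients. Cheu and Ullman \cite{cu} proved that $\sqrt d$ is necessary for small constant error when privacy must survive the collusion of two thirds of the clients with the server. At the other extreme, any central mechanism can be emulated if no client colludes \cite{begi}. Neither result says what is possible when, for example, one percent of the clients collude and an error of a few percent is acceptable.

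In this paper we find the trade-off between these extremes. Its achievability rests on a new non-additive scheme, the subspace lock mechanism (SLM). The candidates are split at random into $k$ classes of geometrically increasing size. The noisy score of a candidate is exposed only if it beats every candidate of the preceding, smaller class. Only about $kd^{1/k}$ scores are then exposed, so noise of order roughly $d^{1/(2k)}/\eps$ suffices. The difficulty is to enforce this adaptive rule inside a single sum, against a server that can replay the colluders' messages with any inputs it likes.

\paragraph{Our contributions.}
\begin{itemize}
\item We introduce the SLM. With $t$ colluders and any integer $k\ge1$, its error in total score is $(k-1)t$ plus a noise term of order roughly $d^{1/(2k)}/\eps$. To our knowledge it is the first information-theoretic one-round scheme that improves on $\sqrt d$ against a constant fraction of colluders.
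\item We prove a converse for all one-round schemes, with no limit on communication. It matches the exponent of $d$ when $t=\gamma n$, and the leading constant of the error in a regime with fewer colluders.
\item We show that additive noise cannot achieve these bounds, and we apply the results to private agnostic learning.
\end{itemize}

\subsection{Problem setup and prerequisites}
Client $i\in[n]$ holds $x_i\in\{0,1\}^d$, where $d\ge2$. The score of candidate $y\in[d]$ is $f_y=\sum_i x_i(y)$. The \emph{error} of a scheme with output $\hat y$ is
\[
\max_{x_1,\dots,x_n}\ \E\Big[\max_y f_y-f_{\hat y}\Big].
\]
Throughout, $\eps\in(0,1]$, $\delta\in(0,1)$, logarithms are natural, and $\TV$ is total variation distance.

\paragraph{Secure aggregation.}
All parties see public coins $W$, drawn independently of the data. Using $x_i$, $W$ and its own private coins, client $i$ computes an element $Z_i$ of a finite abelian group $\mathcal Z$. The server computes $\hat y$ from $W$ and $\sum_iZ_i$. The encoders share no secrets and do not interact. The communication cost is $\log_2|\mathcal Z|$ bits per client.

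\paragraph{Differential privacy under collusion.}
A randomized map $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr(\mathcal M(x)\in\mathcal S)\le e^\eps\Pr(\mathcal M(x')\in\mathcal S)+\delta$ for all events $\mathcal S$ and all datasets $x,x'$ that differ in one client's input. A server that colludes with the clients outside a set $H$ can subtract their messages, so it sees $S_H=\sum_{i\in H}Z_i$.

\begin{definition}\label{def:private}
Let $0\le t<n$. A scheme is \emph{$(\eps,\delta,t)$-private} if $x\mapsto(W,S_H)$ is $(\eps,\delta)$-DP for every $H\subseteq[n]$ with $|H|\ge n-t$. We write $\err^*$ for the infimum of the error over all such schemes.
\end{definition}

This is the SecAgg form of robust shuffle privacy \cite{bcjm,cu}. The probabilities include the draw of $W$. In particular, the coins must be drawn honestly, and the dataset and the coalition may not depend on them.

\subsection{Related works}
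The closest work is that of Cheu and Ullman \cite{cu}, who prove their $\Omega(\sqrt d)$ bound through the connection to pan-privacy found by Balcer et al.\ \cite{bcjm}. The $\tilde O(\sqrt d)$ upper bound appears in \cite{csuzz}. Our converse applies the hybrid argument of \cite{cu} to each factor of a product instance. Other lower bounds for selection restrict the number of shuffled messages \cite{csuzz,cgkm}, and Asi et al.\ \cite{asi} have recently revisited the problem for federated interfaces. With \emph{two} rounds and an honest majority, general secure computation becomes possible \cite{bhns}.

Halevi et al.\ \cite{hikr} introduced additive randomized encodings, in which a sum reveals a function of the inputs and nothing else. Bitansky et al.\ \cite{begi} constructed statistically secure ones for all functions, for a server that does not collude. Collusion-resistant encodings were built from obfuscation in \cite{hikr,bf}. Such an encoding does not by itself make the exponential mechanism private, because the server can evaluate it on every choice of the colluders' inputs and coins.

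Several of our ingredients have precedents. Counting through the rank of a sum of random matrices comes from \cite{hikr}. Our lock adds a second subspace, which hides small counts and turns the sum into a conditional disclosure of secrets \cite{gikm}. Using a random sample to bound the number of larger elements is classical \cite{fr}. Paying in privacy only for values above a threshold is the principle behind \cite{qsz,cl}. Our proof of the version we need uses the likelihood-ratio bound on R\'enyi divergence from \cite{pbm}.

\section{Main Results}
The SLM (Algorithm~\ref{alg:slm} in Section~\ref{sec:slm}) has three stages.
\begin{itemize}
\item The public coins assign each candidate to one of $k$ classes, and a few self-selected clients add noise to each score.
\item For every possible threshold, the clients build a chain of $k$ blocks of locks, one block per class. Each block is encrypted with the keys locked in the preceding block.
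\item The server opens the chains in decreasing order of threshold, and outputs the first candidate whose lock does not open.
\end{itemize}

\begin{theorem}[Achievability]\label{thm:upper}
Let $k\ge1$ be an integer and $\Lambda=\lceil\log(20nd/\delta)\rceil$. There is a scheme, with the same encoder at every client, that
\begin{itemize}
\item is $(\eps,\delta,t)$-private;
\item uses $(nd)^{O(k)}\Lambda$ bits per client, and is decoded in time polynomial in this number;
\item has error at most
\[
(k-1)\,t+C_0\,k^{3/2}\Lambda^3\,\frac{n}{n-t}\cdot\frac{d^{1/(2k)}}{\eps},
\]
where $C_0$ is a universal constant.
\end{itemize}
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Let $k,s\ge1$ be integers and $\eta\in(0,1/8)$. Suppose that
\[
\lfloor d^{1/k}\rfloor\ge\max\left\{\frac1\eta,\frac{s^2\eps^2}{\eta^3}\right\}
\qquad\text{and}\qquad \delta\le\frac\eta s .
\]
Then an $(\eps,\delta,t)$-private scheme has error at least $(1-8\eta)\min\{n,ks\}$ in each of the following cases:
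\begin{enumerate}[(a)]
\item $s\le t+1$;
\item the scheme is \emph{additive}, meaning that $Z_i=\psi_i(x_i,W)+N_i$, where $\psi_i$ is deterministic and the law of $N_i$ given $W$ does not depend on $x_i$.
\end{enumerate}
\end{theorem}

In words, if $d^{1/(2k)}$ is much smaller than $\eps t$, the error can be held to about $(k-1)t$. If it is much larger, the error is at least about $\min\{n,kt\}$. We record two consequences, both proved in Appendix~\ref{app:cor}.

\begin{corollary}[A constant fraction of colluders]\label{cor:fraction}
Fix $\alpha,\gamma\in(0,1)$ with $\alpha/\gamma\notin\mathbb N$. Let $t=\lfloor\gamma n\rfloor$ and $k=\lceil\alpha/\gamma\rceil$. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that:
\begin{enumerate}[(a)]
\item if $n\ge C\Lambda^3d^{1/(2k)}/\eps$, then $\err^*\le\alpha n$, and this is attained with $\mathrm{poly}(n,d,\log(1/\delta))$ bits per client;
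\item if $n\le c\,d^{1/(2k)}/\eps$, $d\ge C$ and $\delta\le c/n$, then $\err^*>\alpha n$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Fewer colluders]\label{cor:few}
Consider a sequence of parameters with $t\le n/2$, $\eps t\to\infty$, $\delta t\to0$, $\Lambda=(\eps t)^{o(1)}$ and $\log d/\log(\eps t)\to\infty$. Then
\[
\err^*=(1+o(1))\,\min\left\{n,\ \frac{t\log d}{2\log(\eps t)}\right\}.
\]
\end{corollary}

For example, with $1\%$ of the clients colluding and error $4.5\%$, the number of clients needed is $\tilde\Theta(d^{1/10}/\eps)$. In Corollary~\ref{cor:few}, the error is logarithmic in $d$, as it is for a trusted curator, and the communication is quasi-polynomial. By contrast, Theorem~\ref{thm:lower}(b) with $k=1$ and $s=n$ shows that additive schemes have nearly trivial error until $n$ reaches order $\sqrt d/\eps$, even for $t=0$. Table~\ref{tbl} compares the bounds.

\begin{table}[ht]
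\centering\small
\begin{tabular}{|l|c|c|}
\hline
setting & colluding fraction & clients needed\\ \hline
trusted curator \cite{mt} & -- & $O(\log d/\eps)$\\ \hline
one round \cite{begi} & $0$ & $O(\log d/\eps)$\\ \hline
one round, $\alpha=1/100$ \cite{cu,csuzz} & $2/3$ & $\tilde\Theta(\sqrt d/\eps)$\\ \hline
additive schemes (Theorem~\ref{thm:lower}) & any & $\Omega(\sqrt d/\eps)$\\ \hline
one round (Corollary~\ref{cor:fraction}) & $\gamma$ & $\tilde\Theta(d^{1/(2\lceil\alpha/\gamma\rceil)}/\eps)$\\ \hline
\end{tabular}
\caption{Selection with error $\alpha n$, for constant $\alpha$ and a sufficiently small inverse polynomial $\delta$.}\label{tbl}
\end{table}

\begin{remark}
The bounds carry over to the robust shuffle model with public coins. For Theorem~\ref{thm:upper}, each client splits its message into enough random additive shares; the shuffled shares of the honest clients then reveal only their sum, up to arbitrarily small statistical error \cite{ikos}. The proof of Theorem~\ref{thm:lower}(a) is unchanged if sums are replaced by multiset unions.
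\end{remark}

\section{The Scalar Subspace Lock}\label{sec:lock}
We begin with one count and one threshold. Fix a prime $q$, a dimension $D$, a threshold $h\in[D]$ and a key length $L\ge0$. Let $e_1,\dots,e_D$ be the standard basis of $\F^D$, and let $E_h=\mathrm{span}(e_1,\dots,e_h)$. A client holds $u$ bits, of which $a$ are ones, and a key $r\in\F^L$. In Algorithm~\ref{alg:lock}, each one contributes noise along a random direction of $E_h$, and each zero along a random direction of the whole space.

\begin{algorithm}[ht]
\caption{The (Scalar) Subspace Lock $\Lock_h(a,u,r)$}\label{alg:lock}
\begin{algorithmic}
\STATE {\bfseries Input:} integers $0\le a\le u$, key $r\in\F^L$
\STATE Draw $v_1,\dots,v_a$ from $E_h$, $v_{a+1},\dots,v_u$ from $\F^D$, and $\rho_1,\dots,\rho_u$ from $\F^{D+L}$, uniformly and independently
\STATE {\bfseries Return:} the $D\times(D+L)$ matrix $\sum_{\ell=1}^u v_\ell\rho_\ell^{\top}+e_1(0_D,r)^{\top}$
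\end{algorithmic}
\end{algorithm}

Locks are closed under addition: a sum of independent matrices with laws $\Lock_h(a_i,u_i,r_i)$ has law $\Lock_h(\sum_ia_i,\sum_iu_i,\sum_ir_i)$.

To \emph{open} a matrix, the server computes the span $\hat V$ of its first $D$ columns. If $e_1\in\hat V$, it returns $\bot$. Otherwise it finds a linear functional that vanishes on $\hat V$ and equals $1$ at $e_1$, and applies it to the last $L$ columns.

\begin{lemma}\label{lem:lock}
Let $0\le a\le u<D$ and $\zeta=3/(q-1)$.
\begin{enumerate}[(i)]
\item With probability at least $1-\zeta$, opening $\Lock_h(a,u,r)$ returns $r$ if $a<h$, and $\bot$ if $a\ge h$.
\item If $a\ge h$, then $\TV\big(\Lock_h(a,u,r),\Lock_h(a,u,0)\big)\le\zeta$.
\item If $a\le h-(D-u)$, then $\TV\big(\Lock_h(a,u,r),\Lock_h(0,u,r)\big)\le\zeta$.
\end{enumerate}
\end{lemma}

Part (ii) says that a large count hides the key. Part (iii) says that a small count is itself hidden, although the key is disclosed. The gap $D-u$ between the two cases is the room left for the missing clients, and will be slightly larger than $t$.

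\begin{proof}
Let $V=\mathrm{span}(v_1,\dots,v_u)$. Given the $v_\ell$, the columns of $\sum_\ell v_\ell\rho_\ell^\top$ are independent and uniform in $V$. So the conditional law of the lock depends only on $V$ and $r$.

We use the following fact. Suppose an independent family in an $N$-dimensional space is extended by uniform random vectors to at most $N$ vectors in all. Then the result is dependent with probability at most $\sum_{j\ge1}q^{-j}=\zeta/3$. In particular, $N$ or more uniform vectors fail to span the space with probability at most $\zeta/3$.

(ii) If $a\ge h$, then $V\supseteq E_h\ni e_1$ except with probability $\zeta/3$. On this event, adding multiples of $e_1$ to the columns does not change their law.

(i) We have $\hat V=V$ except with probability $\zeta/3$. With the previous paragraph, this settles the case $a\ge h$. If $a<h$, apply the fact first in $E_h$ and then in $\F^D$. Since $a+1\le h$ and $u+1\le D$, the vectors $e_1,v_1,\dots,v_u$ are independent except with probability $2\zeta/3$. Then $e_1\notin V$, and the functional returns $r$.

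(iii) Let $\mathcal V$ be the set of $u$-dimensional subspaces $V'$ with $V'+E_h=\F^D$. As $a\le h$ and $u\le D$, the $v_\ell$ are independent except with probability $2\zeta/3$. As $u-a\ge D-h$, the vectors $v_{a+1},\dots,v_u$ span $\F^D/E_h$ except with probability $\zeta/3$. Hence $\Pr(V\in\mathcal V)\ge1-\zeta$.

The law of $V$ is invariant under the group of invertible linear maps that preserve $E_h$. This group acts transitively on $\mathcal V$. Indeed, for $V'\in\mathcal V$, the space $V'\cap E_h$ has dimension $u+h-D$. Extending a basis of it to bases of $V'$ and of $E_h$ gives a basis of $\F^D$, and any two bases obtained in this way are related by a map in the group. Therefore, conditionally on $V\in\mathcal V$, the space $V$ is uniform on $\mathcal V$. The same holds with $a$ replaced by $0$. The two laws of $V$ thus share a component of mass $1-\zeta$, which proves the claim.
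\end{proof}

\section{The Multi-dimensional SLM}\label{sec:slm}
\subsection{The scheme and its error}
Let $\kappa=d^{1/k}$, and let $\pi_g=\kappa^g/\sum_{j=1}^k\kappa^j$ for $g\in[k]$. Note that
\begin{equation}\label{eq:pi}
\pi_1d\le\kappa,\qquad \pi_g=\kappa\,\pi_{g-1}\quad(g\ge2).
\end{equation}
The noise parameters are
\[
\eps_0=\frac{\eps}{9\Lambda\sqrt{k\kappa}},\qquad J=\left\lceil\frac{\Lambda}{\eps_0}\right\rceil,\qquad M=2J+1,\qquad m=\left\lceil\frac{6\Lambda n}{n-t}\right\rceil .
\]
A \emph{noise value} is $J+1+\xi$ clipped to $[1,M]$, where $\xi$ has the discrete Laplace law $\Pr(\xi=z)\propto e^{-\eps_0|z|}$ on $\mathbb Z$. The lock parameters are
\[
D=n+mM+1,\qquad b=t+mM+2,\qquad \T=\{\tau\in\mathbb Z:1-kb\le\tau<D\}.
\]
Let $h(\tau,g)$ be $\tau+gb$ clipped to $[1,D]$. There is one lock for each pair $(\tau,y)\in\T\times[d]$. We take $q$ to be the least prime for which $d|\T|\zeta\le e^{-\Lambda}$.

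Given the classes $C_1,\dots,C_k$, locks of class $g$ have key length $L_g$, where $L_k=0$ and $L_{g-1}=|C_g|\,D(D+L_g)$. So a key of class $g-1$ is exactly as long as a block of locks of class $g$.

\begin{algorithm}[ht]
\caption{The Subspace Lock Mechanism}\label{alg:slm}
\begin{algorithmic}
\STATE {\bfseries Public coins:} $g_1,\dots,g_d$ i.i.d.\ with law $\pi$; set $C_g=\{y:g_y=g\}$ and $C_0=\emptyset$
\FOR{each client $i$}
\FOR{each candidate $y$}
\STATE With probability $\min\{1,\Lambda/(n-t)\}$, \emph{volunteer}: draw a noise value $\omega$ and set $(a_{iy},u_{iy})=(x_i(y)+\omega,\,1+M)$
\STATE Otherwise set $(a_{iy},u_{iy})=(x_i(y),1)$
\STATE For each $\tau\in\T$, draw a uniform key $r_{i\tau y}\in\F^{L_{g_y}}$
\ENDFOR
\FOR{each $\tau\in\T$ and $g\in[k]$}
\STATE Let $X_{i\tau g}$ be the concatenation of $\Lock_{h(\tau,g)}(a_{iy},u_{iy},r_{i\tau y})$ over $y\in C_g$
\STATE Encrypt the block: $Y_{i\tau g}=X_{i\tau g}+\sum_{y\in C_{g-1}}r_{i\tau y}$
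\ENDFOR
\STATE Send $Z_i=(Y_{i\tau g})_{\tau,g}$, padded with zeros to a fixed length, via SecAgg
\ENDFOR
\FOR{$\tau\in\T$ in decreasing order, and within it $g=1,\dots,k$}
\STATE (Server) Subtract from $\sum_iY_{i\tau g}$ the keys recovered from block $(\tau,g-1)$, if any
\STATE (Server) Open the locks; if that of some $y$ gives $\bot$, {\bfseries return} $\hat y=y$
\ENDFOR
\STATE {\bfseries Return:} $\hat y=1$
\end{algorithmic}
\end{algorithm}

For a fixed set $H$ with $|H|\ge n-t$, call the volunteer sets \emph{good for $H$} if every candidate has at least one volunteer in $H$ and at most $m$ volunteers in all. For one candidate, the first condition fails with probability at most $e^{-\Lambda}$. The second fails with probability at most $2^{-m}\le e^{-\Lambda}$ by the Chernoff bound, since $m$ is at least six times the mean. Thus
\begin{equation}\label{eq:good}
\Pr(\text{the volunteer sets are not good for }H)\le2de^{-\Lambda}.
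\end{equation}

\paragraph{Utility of the SLM.}
Let $A_y=\sum_ia_{iy}$ and $U_y=\sum_iu_{iy}$. Suppose the volunteer sets are good for $[n]$. Then $1\le A_y\le U_y<D$, so $A_y\ge h(\tau,g)$ if and only if $A_y\ge\tau+gb$. By Lemma~\ref{lem:lock}(i), all the summed locks open correctly except with probability $e^{-\Lambda}$. In that case the server first meets $\bot$ in the chain $\tau=\max_y(A_y-g_yb)$, which belongs to $\T$, and
\[
\hat y\in\arg\max_y\,(A_y-g_yb).
\]
Since $f_y\le A_y\le f_y+mM$, it follows that $\max_yf_y-f_{\hat y}\le(k-1)b+mM$. The failure events add at most $n(2d+1)e^{-\Lambda}\le1$ to the expectation. The error is therefore at most
\[
(k-1)t+k(mM+2),\qquad\text{where}\quad mM=O\!\left(\frac{n}{n-t}\cdot\frac{\Lambda^3\sqrt{k\kappa}}{\eps}\right).
\]
This is the bound in Theorem~\ref{thm:upper}.

\paragraph{Communication of the SLM.}
If $k(mM+2)\ge n$, a scheme that sends nothing already meets this bound. We therefore assume the opposite from now on, which gives $k\le n$, $D\le2n$ and $|\T|=O(n^2)$. Since $D+L_{g-1}\le(dD+1)(D+L_g)$, each of the $k|\T|$ blocks has at most $D(dD+1)^k$ entries. Also $\log q=O(\Lambda)$. The cost is thus $(nd)^{O(k)}\Lambda$ bits, and decoding is Gaussian elimination.

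\subsection{Analysis of the privacy}
Fix $H$ with $|H|\ge n-t$ and an ordered pair $x,x'$ of neighboring datasets. We show that $(W,S_H)$ is nearly a randomized function of a vector of noisy scores, most of which are censored, and then bound the privacy loss of that vector.

\paragraph{Step 0: isolating one noise value per candidate.}
Condition on volunteer sets that are good for $H$. For each $y$, condition also on all noise values except that of the first volunteer in $H$, whose Laplace variable we call $\xi_y$. The conditioned variables have the same law under $x$ and $x'$, and are independent of $W$ and the $\xi_y$.

From now on, $A_y$ and $U_y$ denote sums over $i\in H$. The $U_y$ are now fixed, do not depend on the data, and satisfy
\begin{equation}\label{eq:counts}
1\le A_y\le U_y<D,\qquad D-U_y\le D-(n-t)=b-1 .
\end{equation}
We have $\Pr(|\xi_y|>J)\le e^{-\eps_0J}\le e^{-\Lambda}$. When $|\xi_y|\le J$, the count $A_y$ equals
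\[
B_y=c_y+\xi_y\ \text{ under }x,\qquad B'_y=c'_y+\xi_y\ \text{ under }x',
\]
for fixed integers with $|c_y-c'_y|\le1$. We define $B_y$ and $B_y'$ by these formulas for all values of $\xi_y$.

\paragraph{Step 1: choosing deterministic cutoffs.}
Let $\mu(\theta)=\sum_y\Pr(B_y\ge\theta)$. Set $\theta_1=-\infty$. For $g\ge2$, let $\theta_g$ be the largest integer with
\[
\pi_{g-1}\,\mu(\theta_g+1)\ge\Lambda,
\]
or $-\infty$ if there is none. The cutoffs appear only in the analysis, and we use the same ones for both datasets. Define the censored scores
\[
O_y=\big(g_y,\ \max\{B_y,\theta_{g_y}+2\}\big),\qquad O'_y=\big(g_y,\ \max\{B'_y,\theta_{g_y}+2\}\big).
\]
The next lemma, proved in Appendix~\ref{app:cutoff}, says that each cutoff is reached in the preceding class and is seldom exceeded in its own class.

\begin{lemma}\label{lem:cutoff}
\begin{enumerate}[(a)]
\item With probability at least $1-ke^{-\Lambda}$, for every $g$ with $\theta_g>-\infty$ there is $y\in C_{g-1}$ with $\min\{B_y,B'_y\}\ge\theta_g$.
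\item The probabilities $p_y=\Pr(B'_y>\theta_{g_y}+2)$ satisfy $\sum_yp_y\le k\kappa\Lambda$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: simulating the sum from the censored scores.}

\begin{lemma}\label{lem:sim}
Fix the classes, and counts satisfying \eqref{eq:counts}. Suppose that for every $g$ with $\theta_g>-\infty$, some $y\in C_{g-1}$ has $A_y\ge\theta_g$. Then the law of $S_H$ is within total variation $e^{-\Lambda}$ of a law determined by $(U_y)_y$, $(\theta_g)_g$ and $\big(g_y,\max\{A_y,\theta_{g_y}+2\}\big)_y$.
\end{lemma}

\begin{proof}
The summed keys $R_{\tau y}=\sum_{i\in H}r_{i\tau y}$ are independent and uniform. Given the keys, the summed locks are independent, with laws $\Lock_{h(\tau,g_y)}(A_y,U_y,R_{\tau y})$. Block $(\tau,g)$ of $S_H$ is the list of these locks for $y\in C_g$, plus $\sum_{y\in C_{g-1}}R_{\tau y}$. Call the block \emph{sealed} if $\tau+(g-1)b\le\theta_g$. No block with $g=1$ is sealed. We make two kinds of replacement.

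First, for each sealed block $(\tau,g)$, let $y$ be the least member of $C_{g-1}$ with $A_y\ge\tau+(g-1)b$. It exists by hypothesis, and $A_y\ge h(\tau,g-1)$ because $A_y\ge1$. By Lemma~\ref{lem:lock}(ii), we may replace the key inside lock $(\tau,y)$ by $0$, at a cost of $\zeta$. Afterwards $R_{\tau y}$ occurs only as a summand of block $(\tau,g)$. Once all these replacements are made, the sealed blocks are therefore uniform, independent of each other, and independent of the unsealed blocks.

Second, consider an unsealed block $(\tau,g)$ and a candidate $y\in C_g$ with $A_y\le\theta_g+2$. Then $\theta_g$ is finite, and by \eqref{eq:counts},
\[
A_y\le\tau+(g-1)b+1\le\tau+gb-(D-U_y).
\]
In particular $\tau+gb\ge1$. Since also $A_y\le U_y=D-(D-U_y)$, we get $A_y\le h(\tau,g)-(D-U_y)$. By Lemma~\ref{lem:lock}(iii), we may replace $A_y$ by $0$ in lock $(\tau,y)$, at a cost of $\zeta$.

If a lock in an unsealed block $(\tau,g)$ received a replacement of the first kind, then its count satisfies $A_y\ge\tau+gb>\theta_g+2$. So it receives none of the second kind, and its position can be read from the censored scores. Each lock is thus replaced at most once, and the total cost is at most $d|\T|\zeta\le e^{-\Lambda}$. In the resulting law, the sealed blocks are uniform and the unsealed blocks use $A_y$ only when $A_y>\theta_{g_y}+2$.
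\end{proof}

\paragraph{Step 3: bounding the R\'enyi divergence.}
Let $P$ and $Q$ be the laws of $(O_y)_y$ and $(O'_y)_y$. Both are product measures. A coordinate that is usually censored contributes little to their divergence, as the following lemma shows. Its proof is in Appendix~\ref{app:renyi}.

\begin{lemma}\label{lem:renyi}
For $1<\lambda\le1/(2\eps_0)$, we have $\E_Q[(P/Q)^\lambda]\le\exp\big(8\lambda^2\eps_0^2\sum_yp_y\big)$.
\end{lemma}

\paragraph{Step 4: combining the bounds.}
Take $\lambda=1+2\Lambda/\eps\le3\Lambda/\eps$. Then $2\lambda\eps_0\le1$, and Lemma~\ref{lem:cutoff}(b) bounds the exponent in Lemma~\ref{lem:renyi} by $8\Lambda/9$. Markov's inequality gives
\[
P\big(P/Q>e^\eps\big)\le e^{-(\lambda-1)\eps}\,\E_Q[(P/Q)^\lambda]\le e^{-\Lambda}.
\]
Hence $P(\mathcal S)\le e^\eps Q(\mathcal S)+e^{-\Lambda}$ for every event $\mathcal S$.

The coins $W=(g_y)_y$ are part of the censored vector. By Step 0 and Lemmas~\ref{lem:cutoff}(a) and~\ref{lem:sim}, there is a single randomized map whose images of $P$ and $Q$ are within total variation $(d+k+1)e^{-\Lambda}$ of the conditional laws of $(W,S_H)$ under $x$ and $x'$, respectively. We now average over the conditioning and use \eqref{eq:good}. The DP inequality for $(W,S_H)$ holds with factor $e^\eps$ and additive term at most
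\[
\big((1+e)(d+k+1)+1+2d\big)e^{-\Lambda}\le15nd\,e^{-\Lambda}\le\delta .
\]
This completes the proof of Theorem~\ref{thm:upper}.

\section{The Converse}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. The hard instance is a product of $k$ selection problems, each with $K=\lfloor d^{1/k}\rfloor$ candidates and each held by its own group of at most $s$ clients.

\paragraph{Step 0: the instance.}
Identify $K^k$ of the candidates with $[K]^k$, and give all others score zero. Split $n'=\min\{n,ks\}$ clients into $k$ groups of size at most $s$. The remaining clients hold the zero vector.

Let $\nu$ be the law on $\{0,1\}^K$ with independent $\mathsf{Ber}(\eta)$ coordinates. Let $\nu_z$ be $\nu$ conditioned on coordinate $z$ being $1$. Draw $(z_1,\dots,z_k)$ uniformly from $[K]^k$. Each client $i$ of group $j$ independently draws $\sigma_i\sim\nu_{z_j}$ and holds $x_i(y)=\sigma_i(y_j)$. The candidate $(z_1,\dots,z_k)$ then has score $n'$. If $\hat y\notin[K]^k$, we set $\hat y_j=\bot$ and $\sigma_i(\bot)=0$.

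\paragraph{Step 1: a private channel for each client.}
Fix a group $j$. Condition on the inputs of the clients outside it, which are independent of $z_j$. For a member $i$ of the group with input given by $\sigma$, define a distribution $R_\sigma$ as follows.

In case (a), $R_\sigma$ is the law of $(W,S_H)$, where $H$ consists of $i$ and all clients outside the group. Here $|H|\ge n-(s-1)\ge n-t$. In case (b), $R_\sigma$ is the law of $\big(W,\ \psi_i(x_i,W)+\sum_{l=1}^nN_l\big)$. For any fixed inputs of the other clients, this is a function of $(W,S_{[n]})$.

In both cases, the laws $R_\sigma$ satisfy the $(\eps,\delta)$ inequality pairwise, and do not depend on the inputs of the other members of the group. Moreover, the server's view is obtained from a sample of $R_\sigma$ by adding terms that do not involve $\sigma$.

\paragraph{Step 2: one client says little about $z_j$.}
Let $R_0$ correspond to $\sigma=0$. Let $\phi_\sigma$ be the density of the absolutely continuous part of $R_\sigma$ with respect to $R_0$, clipped to $[e^{-\eps},e^\eps]$. Privacy gives $\|R_\sigma-\phi_\sigma R_0\|_1\le2\delta$, and $|\phi_\sigma-1|\le2\eps$.

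Put $\chi_z(\sigma)=\sigma(z)/\eta-1$. Under $\nu$, these functions have mean zero and are orthogonal, with $\E\chi_z^2\le1/\eta$ and $\E|\chi_z|\le2$. Since $\E_{\nu_z}R_\sigma-\E_\nu R_\sigma=\E_\nu[\chi_zR_\sigma]$, we have
\[
\big\|\E_{\nu_z}R_\sigma-\E_\nu R_\sigma\big\|_1\le4\delta+\int\big|\E_\nu[\chi_z(\phi_\sigma-1)]\big|\,dR_0 .
\]
Bessel's inequality gives $\sum_z\big(\E_\nu[\chi_z(\phi_\sigma-1)]\big)^2\le4\eps^2/\eta$ pointwise. By Cauchy--Schwarz,
\begin{equation}\label{eq:one}
\frac1K\sum_z\TV\big(\E_{\nu_z}R_\sigma,\ \E_\nu R_\sigma\big)\le2\delta+\frac{\eps}{\sqrt{\eta K}} .
\end{equation}

\paragraph{Step 3: a hybrid argument within each group.}
As in \cite{cu}, switch the members of group $j$ from $\nu_{z_j}$ to $\nu$, one at a time. For fixed $z_j$, Step 1 shows that two consecutive hybrids are images of $\E_{\nu_{z_j}}R_\sigma$ and $\E_\nu R_\sigma$ under the same randomized map. In the last hybrid, $\hat y$ is independent of $z_j$. So \eqref{eq:one} yields
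\begin{equation}\label{eq:guess}
\Pr(\hat y_j=z_j)\le\frac1K+s\left(2\delta+\frac{\eps}{\sqrt{\eta K}}\right)\le4\eta .
\end{equation}

\paragraph{Step 4: bounding the score of the output.}
Let $i$ belong to group $j$. Let $\hat y'$ be the output when $\sigma_i$ is replaced by a fresh sample from $\nu_{z_j}$. Given $z_j$, the output $\hat y'$ is independent of $\sigma_i$. By privacy with $H=[n]$,
\[
\Pr\big(\hat y_j\ne z_j,\ \sigma_i(\hat y_j)=1\big)\le e^\eps\,\Pr\big(\hat y'_j\ne z_j,\ \sigma_i(\hat y'_j)=1\big)+\delta\le e\eta+\delta\le4\eta .
\]
With \eqref{eq:guess}, this gives $\E\,x_i(\hat y)\le8\eta$, and so $\E f_{\hat y}\le8\eta n'$. The maximum score is $n'$. Hence some dataset has expected error at least $(1-8\eta)n'$, which proves Theorem~\ref{thm:lower}.

\section{Application to private learning}
Suppose each client holds one labeled example, drawn independently from an unknown distribution. The server wants a member of a class of $d$ binary classifiers. Its \emph{excess risk} is the expected misclassification probability of its output, minus that of the best member of the class.

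\begin{corollary}\label{cor:learn}
Let $\alpha,\gamma,t,k$ be as in Corollary~\ref{cor:fraction}. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, with the following properties. If $n\ge C\Lambda^3d^{1/(2k)}/\eps$, every class of size $d$ has an $(\eps,\delta,t)$-private learner with excess risk at most $\alpha$. If $C\le n\le c\,d^{1/(2k)}/\eps$, $d\ge C$ and $\delta\le c/n$, the class of coordinate functions on $\{0,1\}^d$ has no such learner.
\end{corollary}

\begin{proof}
For the first claim, let $x_i(y)$ indicate that classifier $y$ is correct on example $i$, and apply Theorem~\ref{thm:upper}. Passing from empirical to population risk adds $O(\sqrt{\log d/n})$, by Hoeffding's inequality and a union bound. As $(k-1)\gamma<\alpha$, a large enough $C$ suffices.

For the second claim, choose $\gamma'<\min\{\gamma,1/k\}$ with $k\gamma'>\alpha$. Use the instance of Section~\ref{sec:lower} with all labels equal to $1$, but let each client independently join each group with probability $\gamma'$, and no group with probability $1-k\gamma'$. Given $(z_j)_j$, the examples are i.i.d. All groups have size at most $t+1$ except with probability $ke^{-\Omega(n)}$. Conditionally on any such assignment, \eqref{eq:guess} applies with $s=t+1$. Each $j$ with $\hat y_j\ne z_j$ adds at least $\gamma'(1-\eta)$ to the risk. The excess risk is thus at least $k\gamma'(1-\eta)(1-4\eta-ke^{-\Omega(n)})$, which exceeds $\alpha$ for small $\eta$ and large $n$.
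\end{proof}

For instance, parities on $p$ bits can be learned agnostically with $\tilde O(2^{p/(2k)}/\eps)$ clients. This should be compared with the $\Omega(2^{p/2})$ bound of \cite{cu} for $\gamma=2/3$. For $t\le n/2$, taking $k=p$ in Theorem~\ref{thm:upper} shows that $O(pt/\alpha)+\mathrm{poly}(p,\log(n/\delta),1/\alpha,1/\eps)$ clients suffice.

\section{Conclusion}
We presented the subspace lock mechanism and a matching converse. Together they give the price of collusion for private selection with one round of SecAgg: each factor of about $(\eps t)^2$ in the number of candidates costs $t$ in total score. Attaining this rate requires noise whose law depends on the data. The mechanism is not yet practical, since the exponent in its communication cost grows with $k$. We leave open whether communication nearly linear in $d$ suffices, and what the trade-off is under pure DP or when privacy must hold for every value of the public coins.

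\appendix
\section{Additional Proofs}
\subsection{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}
(a) Let $\theta_g$ be finite. The events $\{g_y=g-1,\ B_y\ge\theta_g+1\}$, for $y\in[d]$, are independent. Their probabilities sum to $\pi_{g-1}\mu(\theta_g+1)\ge\Lambda$. So at least one occurs, except with probability $e^{-\Lambda}$, and for that $y$ we also have $B'_y\ge\theta_g$. A union bound over $g$ finishes the proof.

(b) If $B'_y>\theta_g+2$, then $B_y\ge\theta_g+2$. Hence $\sum_yp_y\le\sum_g\pi_g\,\mu(\theta_g+2)$, where $\mu(-\infty)=d$. By \eqref{eq:pi}, the term $g=1$ is at most $\kappa$. For $g\ge2$ we have $\pi_{g-1}\mu(\theta_g+2)\le\Lambda$. When $\theta_g$ is finite, this follows from its maximality. When $\theta_g=-\infty$, we have $\pi_{g-1}\mu(\theta)<\Lambda$ for every integer $\theta$, and we let $\theta\to-\infty$. By \eqref{eq:pi}, every term is therefore at most $\kappa\Lambda$. \qed

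\subsection{Proof of Lemma~\ref{lem:renyi}}\label{app:renyi}
Let $P_y$ and $Q_y$ be the laws of $O_y$ and $O'_y$, and let $\ell=P_y/Q_y$. These laws are images, under one randomized map, of two discrete Laplace laws whose centers differ by at most $1$. So $e^{-\eps_0}\le\ell\le e^{\eps_0}$, and $|\ell-1|\le2\eps_0$.

Call an outcome $(g,v)$ \emph{exposed} if $v>\theta_g+2$. The exposed outcomes have total $Q_y$-mass $p_y$, so they contribute at most $2\eps_0p_y$ to $\|P_y-Q_y\|_1$. Each class $g$ has at most one other outcome, and has total mass $\pi_g$ under both laws. So the other outcomes contribute no more than the exposed ones. It follows that
\[
\E_{Q_y}(\ell-1)^2\le2\eps_0\,\|P_y-Q_y\|_1\le8\eps_0^2p_y .
\]
As in \cite{pbm}, we use $\ell\le e^{\ell-1}$. We also have $e^v\le1+v+v^2$ for $|v|\le1$, and $\E_{Q_y}(\ell-1)=0$. Therefore
\[
\E_{Q_y}\ell^\lambda\le\E_{Q_y}e^{\lambda(\ell-1)}\le1+8\lambda^2\eps_0^2p_y\le\exp(8\lambda^2\eps_0^2p_y).
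\]
Multiplying over $y$ proves the lemma. \qed

\subsection{Proofs of Corollaries~\ref{cor:fraction} and~\ref{cor:few}}\label{app:cor}
For Corollary~\ref{cor:fraction}, note that $(k-1)\gamma<\alpha<\min\{1,k\gamma\}$. Part (a) follows from Theorem~\ref{thm:upper}, whose noise term is at most $(\alpha-(k-1)\gamma)n$ when $C$ is large. For part (b), choose $\eta$ with $(1-8\eta)\min\{1,k\gamma\}>\alpha$. Take $s=t+1$, so that $\gamma n<s\le n$. Since $\lfloor d^{1/k}\rfloor\ge d^{1/k}/2\ge n^2\eps^2/(2c^2)$, the hypotheses of Theorem~\ref{thm:lower} hold for small $c$ and large $C$.

For Corollary~\ref{cor:few}, let $r=\log d/(2\log(\eps t))$, so that $r\to\infty$. Fix $\eta\in(0,1/8)$. Apply Theorem~\ref{thm:upper} with $k=\lceil(1+\eta)r\rceil=O(\Lambda)$. Then $d^{1/(2k)}\le(\eps t)^{1/(1+\eta)}$, so the noise term is at most
\[
kt\,(\eps t)^{-\eta/(1+\eta)+o(1)}=o(kt).
\]
As the error never exceeds $n$, we obtain $\err^*\le(1+\eta+o(1))\min\{n,rt\}$.

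Next take $s=t$ and $k=\lfloor(1-\eta)r\rfloor$. Then $d^{1/k}\ge(\eps t)^{2/(1-\eta)}$, so the hypotheses of Theorem~\ref{thm:lower} eventually hold. This gives $\err^*\ge(1-8\eta)(1-\eta-o(1))\min\{n,rt\}$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
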